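# Inverse Linear Quadratic Gaussian Games: Sharp Horizon Dependence of Transferability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well costs identified from a finite-horizon linear quadratic Gaussian game transfer to new dynamics. For horizon $T$ and errors of size $\epsilon$ in the dynamics and the identified costs, Ren and Kamgarpour bounded the change in cost value by $\epsilon e^{\mathcal O(T^2)}$. We improve this to $\epsilon e^{\mathcal O(n_xT)}$, where $n_x$ is the state dimension. The bound holds for small $\epsilon$ when the data and the inverses of the stage matrices are bounded and the identified state weights are uniformly positive definite. The expert's weights may be singular. For $6\le n_x\le T$, no identification method can improve the order of the exponent. If both the expert's and the identified weights may be singular, the exponent $T^2$ is attained with two players and two states. We also obtain a local bound for games with shared affine constraints, under strict complementarity and nonsingularity of the active constraint block.

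## I. Introduction

Inverse dynamic games explain an observed interaction by assigning a cost to each agent. Many costs explain the same behaviour, and they need not agree once the system changes. Transferability measures this disagreement: one computes an equilibrium of the new system from the identified costs, and compares it with the equilibrium the experts would have played.

For a single agent, perturbation bounds for the Riccati equation are classical [4], and a controller designed for a slightly wrong model has an excess cost quadratic in the model error [5]. Transfer of identified rewards has also been analysed for regularized Markov decision processes [6].

Games are harder, because each player's value responds at first order to changes in the other players' gains. The coupled Riccati recursion is a contraction under suitable parameter inequalities [7], but simulations show that in general it can cycle or fail to settle [8].

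The closest work is that of Ren and Kamgarpour [1], which builds on the identification method of [2]. For an unconstrained $N$-player linear quadratic Gaussian (LQG) game with data bounded by $\xi$, their Theorem 1 gives the transferability bound
$$\nu=\mathcal O\big(\epsilon\,T^6(N\xi^2)^{\mathcal O(T^2)}\big).$$
The exponent is quadratic because each of $T$ backward steps is charged the norm of a value matrix, which can itself be exponential in $T$. They give no lower bound and leave the constrained case open.

We show that these steps cannot all be expensive when the observed policy is explained by positive definite state weights. A large amplification at one step then forces a drop in the determinant of a closed-loop Gramian, and these drops telescope. Definiteness is needed only for the identified weights, and the identification program of [1] supplies it when its diagonal dominance constraint is strict.

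Our results, under the boundedness conditions of Assumption 1, are the following.

- If the identified state weights are at least $qI$, the horizon factor improves to $(8N\xi^4/q)^{12T\min\{n_x,T\}}$, with an explicit admissible range of $\epsilon$ (Theorem 1).
- The analysis extends locally to shared affine constraints when the active constraints are nondegenerate (Corollary 1).
- For $n_x,T\ge6$, an exponent of order $T\min\{n_x,T\}$ is unavoidable for every identification method (Theorem 2). Without definiteness, the exponent $T^2$ is attained already for $n_x=2$ (Proposition 2).

The comparison of two perturbed games through the observed policy comes from [1]. Lyapunov-weighted coordinates are a standard tool. Telescoping determinants are familiar from the elliptical potential lemma [9], and chains of states were used as hard instances for learning-based control in [10].

*Notations:* We write $[T]=\{1,\dots,T\}$ and $[T]^-=\{0,\dots,T-1\}$. Norms are Euclidean or spectral, and $\|x\|_P^2=x^\top Px$. The operator $\operatorname{col}$ stacks blocks vertically over the players. The vector $\mathbf 1$ has all entries equal to one.

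## II. Inverse LQG game and the transfer problem

The state $x_t\in\mathbb R^{n_x}$ follows
$$x_{t+1}=A_tx_t+\sum_{i=1}^NB_t^iu_t^i+w_t,\qquad t\in[T]^-,\tag{1}$$
with independent $x_0\sim\mathcal N(\mu_0,\Sigma_0)$ and $w_t\sim\mathcal N(0,W_t)$. A policy $\pi=(K,\alpha)$ sets $u_t^i=-K_t^ix_t-\alpha_t^i$. A cost $\theta$ consists of $Q_t^i\succeq0$, $l_t^i$ and $R_t^i\succ0$, and player $i$ pays
$$\mathcal J^i_{A,B}(\theta,\pi)=\mathbb E\sum_{t=0}^{T-1}\Big(\|x_{t+1}\|^2_{Q^i_{t+1}}+l_{t+1}^{i\top}x_{t+1}+\|u_t^i\|^2_{R_t^i}\Big).\tag{2}$$
Let $B_t=[B_t^1\cdots B_t^N]$, $K_t=\operatorname{col}(K_t^i)$, $\alpha_t=\operatorname{col}(\alpha_t^i)$, $R_t=\operatorname{diag}(R_t^1,\dots,R_t^N)$ and $F_t=A_t-B_tK_t$.

We absorb the affine terms into the state $z=(x,1)$ by setting
$$\bar A_t=\begin{bmatrix}A_t&0\\0&1\end{bmatrix},\quad \bar B_t^i=\begin{bmatrix}B_t^i\\0\end{bmatrix},\quad \bar Q_t^i=\begin{bmatrix}Q_t^i&l_t^i/2\\l_t^{i\top}/2&0\end{bmatrix},\quad \bar K_t=[K_t\ \ \alpha_t],$$
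with $\bar Q_0^i=0$ and $\bar F_t=\bar A_t-\bar B_t\bar K_t$. The value matrices of a policy are
$$\bar P_T^i=\bar Q_T^i,\qquad \bar P_t^i=\bar Q_t^i+\bar K_t^{i\top}R_t^i\bar K_t^i+\bar F_t^\top\bar P_{t+1}^i\bar F_t.\tag{3}$$
If $P_t^i$ denotes the upper-left $n_x\times n_x$ block of $\bar P_t^i$, then
$$\mathcal J^i_{A,B}(\theta,\pi)=\mathbb E[z_0^\top\bar P_0^iz_0]+\sum_{t=0}^{T-1}\operatorname{tr}(P_{t+1}^iW_t).\tag{4}$$

Put $G_t=\operatorname{col}(\bar B_t^{i\top}\bar P_{t+1}^i)$, and call $\Phi_t=R_t+G_t\bar B_t$ the *stage matrix*. A policy is a feedback Nash equilibrium exactly when, for all $t$,
$$\Phi_t\bar K_t=G_t\bar A_t,\qquad\text{equivalently}\qquad R_t\bar K_t=G_t\bar F_t;\tag{5}$$
see [3, Ch. 6]. We call the game *regular* if the backward recursion (3), (5) meets only invertible stage matrices. It then determines a unique equilibrium $\pi(A,B,\theta)$.

A cost is *$\xi$-bounded* if all $Q_t^i,l_t^i,R_t^i$ have norm at most $\xi$. It is *$q$-definite*, for $0<q\le1$, if $Q_t^i\succeq qI$ for all $i\in[N]$ and $t\in[T]$. Two costs are *$\epsilon$-close* if corresponding parameters differ by at most $\epsilon$ in norm.

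From now on, $(A,B)$ denotes the expert dynamics and $\pi^*=(K,\alpha)$ the observed policy. The expert cost is $\theta^E$, the exactly identified cost is $\theta^{id}$, and the available estimate $\widehat\theta^{id}$ is $\epsilon$-close to $\theta^{id}$.

**Assumption 1.** Both $\theta^E$ and $\theta^{id}$ have $\pi^*$ as their equilibrium under $(A,B)$. For some $\xi\ge1$:

(a) both costs are $\xi$-bounded, and $\|A_t\|,\|B_t^i\|,\|K_t\|,\|\alpha_t\|\le\xi$;

(b) the stage matrices of both games satisfy $\|\Phi_t^{-1}\|\le\xi$.

**Remark 1.** Condition (b) is not displayed in [1, Theorem 1], but the gain estimate in [1, Appendix A] uses it. If $A_t$ is invertible, (5) gives $\Phi_t^{-1}=(I-K_tA_t^{-1}B_t)R_t^{-1}$. Bounds on $A_t^{-1}$ and $R_t^{-1}$ therefore imply (b), after enlarging $\xi$.

Some condition of this kind is necessary. Take $T=1$, $A_0=0$, $B_0=I_2$, $R^i=1$, $l^i=0$, $x_0\sim\mathcal N(0,I)$, identified weights $I$, and expert weights
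$$Q^1=\begin{bmatrix}1&2-\epsilon\\2-\epsilon&5\end{bmatrix},\qquad Q^2=\begin{bmatrix}5&2-\epsilon\\2-\epsilon&1\end{bmatrix}.$$
Both costs give the zero policy. Under $A_0'=\epsilon I$, the identified gain is $\epsilon I/2$, while the expert gain has the eigenvalue $\epsilon-1$. The cost gap does not vanish as $\epsilon\to0$.

Let $\mathcal P_\epsilon$ be the set of dynamics $(A',B')$ with $\|A_t'-A_t\|\le\epsilon$ and $\|B_t^{i\prime}-B_t^i\|\le\epsilon$ for all $t,i$. We use the two-sided form of [1, Definition 2], which implies the original one.

**Definition 1.** The cost $\widehat\theta^{id}$ is *$\nu$-transferable* to $\mathcal P_\epsilon$ if, for every $(A',B')\in\mathcal P_\epsilon$ and $i\in[N]$,
$$\Big|\mathcal J^i_{A',B'}\big(\theta^E,\pi(A',B',\theta^E)\big)-\mathcal J^i_{A',B'}\big(\theta^E,\pi(A',B',\widehat\theta^{id})\big)\Big|\le\nu.$$

**Problem 1.** Determine the worst-case growth of $\nu/\epsilon$ with the horizon.

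## III. Transferability with a singly exponential constant

Our bounds are expressed through the Gramian of the observed closed loop,
$$\Pi_T=I,\qquad\Pi_t=I+F_t^\top\Pi_{t+1}F_t,$$
and the amplification factors
$$\gamma_t=1+\|B_t^\top\Pi_{t+1}B_t\|,\qquad\Gamma=\prod_{t=0}^{T-1}\gamma_t.$$
These can be computed from the dynamics and the observed policy. In particular, they are the same for $\theta^E$ and $\theta^{id}$. We also set
$$\beta=8N\xi^4,\qquad m=1+\|\mu_0\|^2+\operatorname{tr}\Sigma_0+\sum_{t}\operatorname{tr}W_t,$$
$$\epsilon_0=(\beta^{9T}\Gamma)^{-1},\qquad L=m\beta^{10T}\Gamma.$$
If $\xi$ also bounds $\mu_0$, $\Sigma_0$ and $W_t$, as in [1], then $m\le4n_xT\xi^2$.

Section III-A shows that $\Gamma$ controls the sensitivity of the equilibrium and then bounds $\Gamma$. Sections III-B and III-C deduce transferability without and with constraints.

### A. Policy perturbation and its accumulation over the horizon

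**Lemma 1.** *Let Assumption 1 hold, let $\theta\in\{\theta^E,\theta^{id}\}$, and let $\epsilon\le\epsilon_0$. If $(A',B')\in\mathcal P_\epsilon$ and the cost $\theta'$ is $\epsilon$-close to $\theta$, then the game $(A',B',\theta')$ is regular. Its equilibrium $\pi'$ satisfies $\|\bar K_t'-\bar K_t\|\le\beta^{10T}\Gamma\epsilon$ and*
$$\big|\mathcal J^i_{A',B'}(\vartheta,\pi')-\mathcal J^i_{A,B}(\vartheta,\pi^*)\big|\le L\epsilon\tag{6}$$
*for every $\xi$-bounded $\vartheta$. The weights in $\vartheta$ need only be symmetric.*

The proof, given in Appendix A, uses coordinates in which the closed loop is nonexpansive and all value matrices are bounded. Only the input matrix remains large, and one backward step multiplies the error by at most $\beta^8\gamma_t$.

The next lemma is the source of the improvement.

**Lemma 2.** *Let Assumption 1 hold, and suppose that $\theta^{id}$ or $\theta^E$ is $q$-definite. Then, for all $t\in[T]^-$,*
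$$\gamma_t\le\Big(\frac{\beta^2}{q}\Big)^{n_x}\frac{\det\Pi_{t+1}}{\det\Pi_t}.$$

*Proof.* Let $P_t^i$ and $R_t^i$ belong to the $q$-definite cost. Since $qI\preceq Q_t^i+K_t^{i\top}R_t^iK_t^i\preceq2\xi^3I$, induction in (3) gives
$$q\Pi_t\preceq P_t^i\preceq2\xi^3\Pi_t,\qquad t\in[T].\tag{7}$$
Fix $t\in[T]^-$, and write $\Pi=\Pi_{t+1}$ and $F=F_t$. Choose a player $i$ and a unit vector $v$ so that $b=B_t^iv$ maximizes $b^\top\Pi b$. Then
$$\gamma_t=1+\Big\|\sum_j\Pi^{1/2}B_t^jB_t^{j\top}\Pi^{1/2}\Big\|\le N(1+b^\top\Pi b).\tag{8}$$

For $x\in\mathbb R^{n_x}$, consider the convex function
$$f(s)=\|K_t^ix+sv\|^2_{R_t^i}+\|Fx-sb\|^2_{P_{t+1}^i}.$$
The first $n_x$ columns of (5) read $R_t^iK_t^i=B_t^{i\top}P_{t+1}^iF$, so $f'(0)=0$. By (7), for every $s\in\mathbb R$,
$$q\|Fx\|_\Pi^2\le f(0)\le f(s)\le2\xi^3\big(\|x\|^2+s^2+\|Fx-sb\|_\Pi^2\big).$$
The minimum over $s$ of $s^2+\|Fx-sb\|_\Pi^2$ is $\|Fx\|_M^2$, where
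$$M=\Pi-\frac{\Pi bb^\top\Pi}{1+b^\top\Pi b}=(\Pi^{-1}+bb^\top)^{-1},\qquad\det M=\frac{\det\Pi}{1+b^\top\Pi b}.$$
It follows that
$$\Pi_t=I+F^\top\Pi F\preceq\frac{3\xi^3}{q}\,(I+F^\top MF).$$

We have $\Pi\succeq I$, $\|b\|\le\xi$ and $\|F\|\le2\sqrt N\xi^2$. Hence $M^{-1}+FF^\top\preceq\beta I$, and
$$\det(I+F^\top MF)=\det M\,\det(M^{-1}+FF^\top)\le\beta^{n_x}\det M.$$
Together with (8), this gives $\det\Pi_t\le N(3\xi^3\beta/q)^{n_x}\det\Pi/\gamma_t$. The claim follows from $3N\xi^3\le\beta$. $\square$

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If $\theta^{id}$ or $\theta^E$ is $q$-definite, then $\Gamma\le(\beta^2/q)^{n_xT}$.*

*(ii) In all cases $\Gamma\le\beta^T\rho^{T(T-1)}$, where $\rho=\max\{2,\max_t\|F_t\|\}\le\beta$.*

*Proof.* For (i), multiply the inequalities of Lemma 2 and use $\det\Pi_T=1\le\det\Pi_0$. For (ii), we have
$$\|\Pi_{t+1}\|\le\sum_{k=0}^{T-t-1}\rho^{2k}\le\tfrac43\rho^{2(T-t-1)}.$$
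Thus $\gamma_t\le\beta\rho^{2(T-t-1)}$, and we multiply over $t$. $\square$

### B. Transfer to nearby dynamics

**Theorem 1.** *Let Assumption 1 hold and let $\epsilon\le\epsilon_0$. Then the games in Definition 1 are regular, and $\widehat\theta^{id}$ is $\nu$-transferable to $\mathcal P_\epsilon$ with*
$$\nu=2m\beta^{10T}\Gamma\epsilon.$$

*(i) If $\theta^{id}$ or $\theta^E$ is $q$-definite, then*
$$\nu\le2m\Big(\frac{8N\xi^4}{q}\Big)^{12\,T\min\{n_x,T\}}\epsilon.$$

*(ii) Without definiteness, $\nu\le2m\beta^{11T}\rho^{T(T-1)}\epsilon$.*

*Proof.* Apply Lemma 1 with $\vartheta=\theta^E$, first for $(\theta,\theta')=(\theta^E,\theta^E)$ and then for $(\theta,\theta')=(\theta^{id},\widehat\theta^{id})$. Both values in Definition 1 lie within $L\epsilon$ of $\mathcal J^i_{A,B}(\theta^E,\pi^*)$, which gives $\nu=2L\epsilon$.

Part (ii) follows from Proposition 1(ii). For part (i), the two parts of Proposition 1 bound $\beta^{10T}\Gamma$ by $(\beta/q)^{12n_xT}$ and by $\beta^{12T^2}$, respectively. $\square$

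Theorem 1 needs no stability, controllability or weak coupling. Part (i) applies directly to the setting of [1, Theorem 1]. There, $\theta^{id}$ reproduces the observed policy and solves a quadratic program that forces its weights to be diagonally dominant. If the program is run with a dominance margin $q>0$, Gershgorin's theorem makes $\theta^{id}$ $q$-definite. Because $\Gamma$ depends only on the observed closed loop, this also controls the sensitivity of the unknown expert's game.

**Remark 2.** The restriction $\epsilon\le\epsilon_0$ serves to prove that the perturbed equilibria exist and stay bounded. Suppose instead, as in [1], that they exist and that $\xi$ bounds them and the perturbed dynamics. Then (4) and the estimates (9) in Appendix A bound each cost value by $m\beta^{T+1}$ in absolute value. For $\epsilon>\epsilon_0$ we have $2m\beta^{T+1}\le\beta\nu$. In that setting, $\widehat\theta^{id}$ is therefore $\beta\nu$-transferable for every $\epsilon$.

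### C. Transfer under shared constraints

Consider $O$ shared constraints
$$g:=\sum_{t=1}^Tc_t^\top\mathbb E[x_t]+g_0\le0,\qquad\|c_t\|\le\xi.$$
Let $\theta\oplus\lambda$ be the cost obtained from $\theta$ by replacing each $l_t^i$ with $l_t^i+c_t\lambda$. Following [1, Section II], we call $(\pi,\lambda)$ a *constrained equilibrium* for $\theta$ if
$$\pi=\pi(A,B,\theta\oplus\lambda),\qquad\lambda\ge0,\qquad g\le0,\qquad\lambda^\top g=0.$$
Such a policy is a generalized Nash equilibrium. In a regular game, $\Phi_t$ and $K_t$ do not depend on $\lambda$, and $\alpha_t$ is affine in $\lambda$. The constraint value is therefore an affine map $g(\lambda)=\tilde C\lambda+\tilde d$.

**Corollary 1.** *Let $(\pi^*,\lambda^E)$ and $(\pi^*,\lambda^{id})$ be constrained equilibria for $\theta^E$ and $\theta^{id}$, with active set $\mathcal I$. Suppose that $\theta^E$ is $\xi$-bounded and that Assumption 1 holds for $\theta^E\oplus\lambda^E$ and $\theta^{id}\oplus\lambda^{id}$. Suppose also that, in both games, $\lambda_{\mathcal I}>0$ and $\|(\tilde C_{\mathcal{II}})^{-1}\|\le\kappa$.*

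*Then, for all sufficiently small $\epsilon$ and all $(A',B')\in\mathcal P_\epsilon$, the costs $\theta^E$ and $\widehat\theta^{id}$ admit constrained equilibria under $(A',B')$ whose values under $\theta^E$ differ, for each player, by at most*
$$2L\big(1+2\kappa\xi\sqrt O\,L\big)\epsilon.$$
*If $\theta^{id}$ is $q$-definite, then $L\le m(\beta/q)^{12T\min\{n_x,T\}}$.*

*Proof.* We combine Lemma 1 with the classical active-set argument [11]. Let $(\theta,\theta',\lambda)$ be either $(\theta^E,\theta^E,\lambda^E)$ or $(\theta^{id},\widehat\theta^{id},\lambda^{id})$. Let $g'$ be the constraint map of $(A',B',\theta')$, with matrix $\tilde C'$.

Up to a constant, each component of $g$ has the form (2) with zero quadratic weights. Hence (6) gives $\|g'(\lambda)-g(\lambda)\|\le\sqrt OL\epsilon$. By continuity, $\|(\tilde C'_{\mathcal{II}})^{-1}\|\le2\kappa$ for small $\epsilon$. Set
$$\lambda'_{\mathcal I}=\lambda_{\mathcal I}-(\tilde C'_{\mathcal{II}})^{-1}g'_{\mathcal I}(\lambda),$$
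and let $\lambda'$ vanish outside $\mathcal I$. Then $g'_{\mathcal I}(\lambda')=0$ and $\|\lambda'-\lambda\|\le2\kappa\sqrt OL\epsilon$.

For small $\epsilon$, the active multipliers stay positive and the other constraints stay strictly satisfied. Thus $\lambda'$ defines a constrained equilibrium. The cost $\theta'\oplus\lambda'$ is $\epsilon'$-close to $\theta\oplus\lambda$, where $\epsilon'=(1+2\kappa\xi\sqrt OL)\epsilon$. Apply (6) with $\epsilon'$ and $\vartheta=\theta^E$ in both cases, and add the two bounds. $\square$

The corollary concerns the equilibria that continue the observed one. It does not require $-\tilde C$ to be positive definite or a $P$-matrix.

## IV. Worst-case studies

We now show that the exponents in both parts of Theorem 1 have the right order. Both constructions have two players, scalar inputs and $\Sigma_0=W_t=I$.

### A. Definite weights: a lower bound for every identification method

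**Theorem 2.** *Let $n_x,T\ge6$ and $\xi\ge8$. There are time-invariant dynamics $(A,B)$ and two time-invariant $\frac15$-definite costs $\theta^+,\theta^-$ that satisfy Assumption 1 with $\pi^*=0$ and have the following property. For every sufficiently small $\epsilon$, there is $(A',B)\in\mathcal P_\epsilon$ such that every policy $\pi$ satisfies*
$$\max_{\theta\in\{\theta^+,\theta^-\}}\Big[\mathcal J^2_{A',B}(\theta,\pi)-\mathcal J^2_{A',B}\big(\theta,\pi(A',B,\theta)\big)\Big]\ge\xi^{T\min\{n_x,T\}/14}\,\epsilon.$$

The two experts produce identical observations. Whatever policy a method derives from those observations and the new dynamics, it incurs the stated gap for one of them. For two players and $q=1/5$, this matches Theorem 1(i) up to the factor $m$ and the constant in the exponent.

*Proof sketch.* The inputs pass through an amplifying delay line of length $d\approx\min\{n_x,T\}/2$. Each player's cost couples the opponent's input with the inputs applied two steps earlier. This coupling has no effect at the observed equilibrium. After a perturbation, it multiplies the gains by $\pm\xi^{2d-4}/8$ at each backward step. Appendix B gives the full proof.

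The observed closed loop in this construction is nilpotent. Even deadbeat stability therefore does not prevent exponential growth in $T$.

### B. Singular weights: the quadratic exponent is attained

**Proposition 2.** *Let $N=n_x=2$, $T\ge2$ and $\xi\ge2$. There is an instance satisfying Assumption 1, with $\rho=\xi$ and $\widehat\theta^{id}=\theta^{id}$, in which $\nu$-transferability to $\mathcal P_\epsilon$ requires $\nu\ge\rho^{T^2}\epsilon$ for all sufficiently small $\epsilon$.*

The proof is in Appendix C. It shows that definiteness cannot be dropped from Theorem 1(i), and that the leading factor $\rho^{T^2}$ in Theorem 1(ii) is exact.

## V. Conclusion

For bounded data, bounded inverse stage matrices and uniformly positive definite identified state weights, the worst-case transferability constant has an exponent of order $T\min\{n_x,T\}$, with the lower bound holding for $n_x,T\ge6$. With singular weights the order is $T^2$ already in dimension two. A definiteness margin in the identification step therefore improves the guarantee whenever it is compatible with the observed policy. We have not optimized the constants in the exponent, and constrained games with degenerate active constraints remain open.

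## Appendix A. Proof of Lemma 1

### A. Change of coordinates

Let $\bar\Pi_T=I$, $\bar\Pi_t=I+\bar F_t^\top\bar\Pi_{t+1}\bar F_t$ and $S_t=\bar\Pi_t^{1/2}$. Since $\bar F_t(x,0)=(F_tx,0)$, the upper-left block of $\bar\Pi_t$ is $\Pi_t$.

We have $\|\bar K_t\|\le\sqrt2\xi$ and $\|\bar F_t\|\le\xi+\sqrt{2N}\xi^2$, so $1+\|\bar F_t\|^2\le\beta$. For any $\xi$-bounded parameters,
$$\|\bar Q_t^i\|+\|\bar K_t^{i\top}R_t^i\bar K_t^i\|\le\tfrac32\xi+2\xi^3\le\beta.$$
Backward induction gives
$$I\preceq\bar\Pi_t\preceq\beta^TI,\qquad-\beta\bar\Pi_t\preceq\bar P_t^i\preceq\beta\bar\Pi_t.\tag{9}$$

In both the nominal and the perturbed game, use the state $S_tz_t$. The matrices become
$$S_{t+1}\bar A_tS_t^{-1},\quad S_{t+1}\bar B_t,\quad\bar K_tS_t^{-1},\quad S_t^{-1}\bar Q_t^iS_t^{-1},\quad S_t^{-1}\bar P_t^iS_t^{-1}.$$
Equations (3) and (5) keep their form, and $R_t$ and $\Phi_t$ are unchanged.

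In the rest of this appendix, unbarred letters denote the transformed matrices. Primes refer to the perturbed game, and $\Delta X=X'-X$. By (9) and $\bar F_t^\top\bar\Pi_{t+1}\bar F_t\preceq\bar\Pi_t$,
$$\|F_t\|\le1,\qquad\|B_t\|\le\sqrt{\gamma_t},\qquad\|K_t\|,\ \|R_t\|,\ \|P_t^i\|,\ \|\Phi_t^{-1}\|\le\beta.\tag{10}$$
Since $\|S_t\|\le\beta^{T/2}$ and $\|S_t^{-1}\|\le1$, each of $\Delta A_t,\Delta B_t,\Delta Q_t^i,\Delta R_t$ has norm at most $\beta^T\epsilon$.

Define $e_T=\beta^T\epsilon$ and $e_t=\beta^8\gamma_te_{t+1}$, so that
$$e_T\le e_t\le e_0=\beta^{9T}\Gamma\epsilon\le1.$$
We prove by backward induction that the perturbed recursion is well defined and that $\|\Delta P_t^i\|\le e_t$ for all $i$. This holds at $t=T$. Assume it at $t+1$, and write $e=e_{t+1}$ and $\sigma=\sqrt{\gamma_t}\ge1$. Then $\beta^8\sigma^2e\le1$. We omit the index $t$ where possible and use $\beta\ge8N$ throughout.

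### B. Bounding the gains

Since $\|B'\|\le2\sigma$,
$$\|\Delta G\|\le\sqrt N(\beta+2\sigma)e\le\beta^2\sigma e,\qquad\|G'\|\le2\sqrt N\sigma(\beta+1)\le\beta^2\sigma.$$
Thus $\Delta\Phi=\Delta R+\Delta G\,B+G'\Delta B$ has norm at most $3\beta^2\sigma^2e\le1/(2\beta)$. Consequently $\Phi'$ is invertible and $\|(\Phi')^{-1}\|\le2\beta$.

Using $\Phi'K'=G'A'$ and $RK=GF$, we get
$$\Phi'\Delta K=G'(A'-B'K)-R'K=\Delta G\,F+G'(\Delta A-\Delta B\,K)-\Delta R\,K.$$
The right side has norm at most $\beta^2\sigma e+\beta^2(1+\beta)\sigma e+\beta e\le2\beta^3\sigma e$. Since $\Delta F=\Delta A-\Delta B\,K-B'\Delta K$, it follows that
$$\|\Delta K\|\le4\beta^4\sigma e,\qquad\|\Delta F\|\le9\beta^4\sigma^2e.\tag{11}$$
Both bounds are at most $e_t\le1$. In particular, $\|K'\|\le2\beta$ and $\|F'\|\le2$.

### C. Bounding the values

Apply the identity
$$X'^\top Y'X'-X^\top YX=X'^\top\Delta Y\,X'+\Delta X^\top YX'+X^\top Y\Delta X$$
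to the two products in (3). By (10) and (11),
$$\begin{aligned}\|\Delta P_t^i\|&\le e+\big(4\beta^2e+3\beta^2\|\Delta K\|\big)+\big(4e+3\beta\|\Delta F\|\big)\\&\le(5+4\beta^2+27\beta^5+12\beta^6)\sigma^2e\le\beta^8\sigma^2e=e_t.\end{aligned}\tag{12}$$
This closes the induction.

Once (11) is known, (12) does not use the equilibrium condition. It therefore also applies to the value matrices of $\pi^*$ and $\pi'$ under any $\xi$-bounded $\vartheta$, for which (9) holds as well. In the original coordinates we obtain
$$\|\Delta\bar K_t\|\le\beta^{T/2}e_0,\qquad\|\Delta\bar P_t^i\|\le\beta^Te_0=\beta^{10T}\Gamma\epsilon.$$
Substituting into (4), with $m=\mathbb E\|z_0\|^2+\sum_t\operatorname{tr}W_t$, proves (6). $\square$

## Appendix B. Proof of Theorem 2

### A. The nominal games

Let $a=\xi$, $k=\min\{n_x,T\}$ and $d=\lfloor k/2\rfloor\ge3$. Split the first $2d$ coordinates of the state into blocks $x^{[1]},\dots,x^{[d]}\in\mathbb R^2$, and put $y^{[r]}=\mathbf 1^\top x^{[r]}$. Any remaining coordinates have zero dynamics, no input and unit weight. They add a constant to each cost, so we omit them.

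With $u=(u^1,u^2)$, define $A$ and $B$ by
$$(Ax+Bu)^{[1]}=u,\qquad(Ax+Bu)^{[r+1]}=ax^{[r]},\quad r\in[d-1].$$
Let $\mu_0^{[1]}=\mu_0^{[2]}=(1,0)$, with all other entries of $\mu_0$ zero.

For player $i$, write $j=3-i$ and $\varphi_i(p)=(p_1+p_2)^2+p_j^2$ for $p\in\mathbb R^2$. For $\eta\in\{0,\pm\frac18\}$, the cost $\theta^\eta$ has $R^i=1$, $l^i=0$ and
$$\|x\|_{Q^i}^2=\sum_{r=1}^d\varphi_i(x^{[r]})+2\eta\,x_j^{[d-2]}y^{[d]}.$$
The form $\varphi_i$ has eigenvalues $(3\pm\sqrt5)/2$, and the last term is at most $\frac{\sqrt2}{8}\|x\|^2$ in absolute value. Hence $\frac15I\preceq Q^i\preceq3I$. Set $\theta^\pm=\theta^{\pm1/8}$.

The zero policy has $P_{t+1}^i=\sum_{r=0}^{T-t-1}(A^r)^\top Q^iA^r$. For $r<d$, the vector $A^r(Ax+Bp)$ vanishes in its first $r$ blocks and equals $a^rp$ in block $r+1$. Its later blocks do not depend on $p$. For $r\ge d$ the vector is zero. The $\eta$-term thus involves $p$ only for $r=d-3$, when block $d$ equals $a^{d-2}x^{[2]}$. Therefore
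$$\|Ax+Bp\|^2_{P_{t+1}^i}=\|Ax\|^2_{P_{t+1}^i}+h_t\varphi_i(p)+2\chi_tp_jy^{[2]},\tag{13}$$
where
$$h_t=\sum_{r=0}^{\min\{d,T-t\}-1}a^{2r},\qquad\chi_t=\begin{cases}\chi:=\eta a^{2d-5},&t\le T-d+2,\\0,&\text{otherwise.}\end{cases}$$

By (13), the first-order condition of player $i$ is $u^i+h_t(u^1+u^2)=0$. The zero policy is thus the equilibrium for each $\eta$. Its stage matrices $\Phi_t=I+h_t\mathbf 1\mathbf 1^\top$ satisfy $\|\Phi_t^{-1}\|=1$, so Assumption 1 holds. Let $J(\eta)=\mathcal J^2_{A,B}(\theta^\eta,0)$, which is affine in $\eta$.

### B. The perturbed equilibria

Let $\tau$ be the odd element of $\{T-d+1,T-d+2\}$, and let $v=(1,-1)$ and $s=-\epsilon/2$. Change only the matrix at time $\tau$, to
$$A_\tau'x=Ax+s\,y^{[1]}Bv.$$
Then $\|A_\tau'-A\|=\epsilon$. The equilibrium gains and value matrices after time $\tau$ are unchanged. We claim that, for $t\le\tau$,
$$\|x\|^2_{P_t^{i\prime}}=\|x\|^2_{P_t^i}+2\chi s_tv_j\,y^{[1]}y^{[2]}+\omega_t(y^{[1]})^2,\qquad s_t=(a\chi)^{\tau-t}s,\tag{14}$$
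where $\omega_\tau=h_\tau s^2$ and $\omega_t=(1+h_t)s_t^2$ for $t<\tau$.

At time $\tau$, apply (13) with $p=u+sy^{[1]}v$. Since $\mathbf 1^\top v=0$, the first-order conditions are unchanged and $u=0$. Using $\varphi_i(v)=1$ gives (14).

Now let $t<\tau$ and assume (14) at $t+1$. The first two blocks of $Ax+Bu$ have sums $u^1+u^2$ and $ay^{[1]}$. The part of player $i$'s stage objective that depends on $u$ is
$$(u^i)^2+h_t\varphi_i(u)+2\chi u^jy^{[2]}+2a\chi s_{t+1}v_j(u^1+u^2)y^{[1]}+\omega_{t+1}(u^1+u^2)^2.$$
Since $v_j=-v_i$, the first-order conditions are
$$\big(I+(h_t+\omega_{t+1})\mathbf 1\mathbf 1^\top\big)u=a\chi s_{t+1}y^{[1]}v.$$
Their unique solution is $u=s_ty^{[1]}v$. Substituting it into the stage objective gives (14) at $t$.

The form $y^{[1]}y^{[2]}$ has trace zero, and $\mathbb E[y_0^{[1]}y_0^{[2]}]=1$. By (4) and (14), the equilibrium cost of player 2 is $J(\eta)+2\chi s_0+\mathcal O(\epsilon^2)$. Because $\tau+1$ is even, both signs of $\eta$ give the same first-order term:
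$$\mathcal J^2_{A',B}\big(\theta^\pm,\pi(A',B,\theta^\pm)\big)=J(\pm\tfrac18)-\Lambda\epsilon+\mathcal O(\epsilon^2),\qquad\Lambda=\frac1a\Big(\frac{a^{2d-4}}8\Big)^{\tau+1}.\tag{15}$$

### C. No policy serves both experts

Under the perturbed dynamics and any policy $\pi$, we can write $x_{t+1}=Ax_t+Bp_t+w_t$, where $p_t$ is a function of $x_t$. For $\eta=0$, (13) gives
$$\mathbb E\|x_{t+1}\|^2_{P_{t+1}^2}\ge\mathbb E\|Ax_t\|^2_{P_{t+1}^2}+\operatorname{tr}P_{t+1}^2.$$
Sum over $t$ and use $P_t^2=Q_t^2+A^\top P_{t+1}^2A$, with $Q_0^2=0$. Since the input cost is nonnegative, this yields $\mathcal J^2_{A',B}(\theta^0,\pi)\ge J(0)$.

For a fixed policy the cost is affine in $\eta$. Hence
$$\tfrac12\sum_\pm\mathcal J^2_{A',B}(\theta^\pm,\pi)\ge J(0)=\tfrac12\sum_\pm J(\pm\tfrac18).$$
By (15), the two gaps in Theorem 2 have average at least $\Lambda\epsilon-\mathcal O(\epsilon^2)$, with a remainder that does not depend on $\pi$.

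Finally, $a\ge8$, $\tau+1\ge T/2+2$ and $2d-5\ge\max\{1,k/7\}$. Therefore
$$\Lambda\ge a^{(2d-5)(T/2+2)-1}\ge a^{kT/14+1}.$$
For small $\epsilon$, the extra factor $a$ absorbs the remainder. $\square$

## Appendix C. Proof of Proposition 2

Let $a=\xi$, let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$, and write $j=3-i$. Take
$$A_t=aI,\qquad B_t^i=\mathbf e_i,\qquad R_t^i=1,\qquad l_t^i=0,\qquad\mu_0=\mathbf 1.$$
The expert has $Q_T^i=\mathbf e_j\mathbf e_j^\top$ and no other state weights. Its zero policy has $P_t^i=a^{2(T-t)}\mathbf e_j\mathbf e_j^\top$, so $G_t=0$ and $\Phi_t=I$. The zero policy is therefore the equilibrium.

The identified cost has all state weights equal to zero. It gives the zero policy, with $\Phi_t=I$, under any dynamics. Thus Assumption 1 holds and $\rho=a$.

Let $E=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$, and replace $A_{T-1}$ by $aI+sE$. The expert's equilibrium is smooth in $s$ near zero. Denoting derivatives at $s=0$ by dots, (3) and (5) give
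$$\dot K_t=a\operatorname{col}(\mathbf e_i^\top\dot P_{t+1}^i),\qquad\dot F_t=\dot A_t-\dot K_t,$$
$$\dot P_t^i=a^2\dot P_{t+1}^i+a\big(P_{t+1}^i\dot F_t+\dot F_t^\top P_{t+1}^i\big).$$
Since $\mathbf e_j\mathbf e_j^\top E+E\mathbf e_j\mathbf e_j^\top=E$, induction shows that $\dot P_t^i=p_tE$ for both players, where
$$p_T=0,\qquad p_{T-1}=a,\qquad p_t=a^2\big(1-a^{2(T-t-1)}\big)p_{t+1}\quad(t\le T-2).$$
For the zero policy evaluated under the expert cost, the same calculation with $\dot K_t=0$ gives $p_{T-1}=a$ and $p_t=a^2p_{t+1}$.

We have $\operatorname{tr}E=0$ and $\mathbb E[x_0^\top Ex_0]=2$. By (4), the difference in Definition 1, which vanishes at $s=0$, has derivative
$$2a^{2T-1}\Big(\prod_{r=1}^{T-1}(1-a^{2r})-1\Big).$$
Because $\prod_{r\ge1}(1-a^{-2r})\ge1-\sum_{r\ge1}4^{-r}=\frac23$ and $a^{T(T-1)}\ge4$, its absolute value is at least
$$2a^{2T-1}\big(\tfrac23-\tfrac14\big)a^{T(T-1)}=\tfrac56a^{T^2+T-1}>a^{T^2}.$$
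Taking $s=\pm\epsilon$ with $\epsilon$ sufficiently small proves the claim. $\square$
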